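# Cross-validation method for bivariate measure with a singular part on an unknown curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a sample from a law on the plane having a bounded density $f$ and a singular part. The singular part is an arbitrary measure carried by an unknown curve of finite length and finitely many unknown lines. We trim the sample, form a kernel estimate of $f$ with a regular nonnegative kernel, and choose by least squares cross-validation a bandwidth matrix with eigenvalues in $[1/n,1/\log n]$. Almost surely, the integrated square error is asymptotically equivalent to that of the best such kernel estimate computed by an observer who knows $f$ and knows which observations are singular. Finite length is nearly necessary: no estimator has this property for all curves with modulus of continuity $t\log^\alpha(e/t)$, $\alpha>1/2$. In $\mathbb R^d$ we show that the critical upper box dimension of a compact singular set is $\max\{d/2,\ d^2/(d+4)\}$.

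## 1. Introduction

Sabre [15] studied the choice of smoothing parameters for a bivariate law
$$d\mu=f(x)\,dx+d\nu, \tag{1}$$
where $\nu$ consists of finitely many atoms and of densities on finitely many lines. The target is the density $f$ of the continuous part. Theorem 4.1 of [15] states that the cross-validation criterion approximates the integrated square error uniformly, up to a term free of the parameters, and asymptotic optimality follows. For that theorem the lines are dropped from the model, and each atom must lie in a known block. Conditions on the estimator itself are also assumed, among them the equivalence of its integrated and mean integrated square errors.

Least squares cross-validation is due to Rudemo [14] and Bowman [2]. When $\nu=0$, its optimality was proved by Hall [7], by Stone [18] under boundedness conditions alone, and by Marron [11] for general estimators. For a discrete $\nu$, Saha and Ramdas [16] discard repeated values and obtain $L^1$ consistency and rates with deterministic bandwidths. Cross-validation is used with an atom at the origin in [10], and for regression with singular regressors in [17]. Under arbitrary contamination of fixed mass, consistent estimation is impossible [9]. We know of no earlier optimality theorem for bandwidth selection when $\nu$ lies on an unknown curve.

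We prove such a theorem. It improves on [15] in three ways.

- The measure $\nu$ is arbitrary on a rectifiable curve and finitely many lines, and nothing about its position is known.
- The density is only assumed bounded, and no stochastic property of the estimator is assumed.
- The benchmark is the best kernel estimate computed from the regular (non-singular) observations alone.

We also show that slightly longer curves make this benchmark unattainable by any method. Our estimator differs from that of [15], for a reason given in section 2. Unlike [15], we take a weight function bounded away from zero, so errors near the singular set are always counted.

Separating a feature from a background by interpoint distances is an established idea [3]. So is the fact that a curve of bounded length passes through only $O(\sqrt n)$ of $n$ uniform points in the plane [1]. Our trimming rule uses this fact to misclassify $O(\sqrt n)$ observations, with no logarithmic loss. This precision is needed because $\sqrt n$ is exactly the order at which misclassified points can affect the criterion.

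The paper is organized as follows. Section 2 defines the estimate. Section 3 gives the criterion and the effect of trimming. Section 4 states the optimality theorem and its converse. Section 5 contains the proofs, and section 6 gives examples.

## 2. Kernel estimate of the density function

Let $X_1,X_2,\dots$ be independent with law (1) on $\mathbb R^d$. The main case is $d=2$. Put
$$\kappa=\min\Big\{\frac12,\frac4{d+4}\Big\},\qquad s_d=d(1-\kappa)=\max\Big\{\frac d2,\frac{d^2}{d+4}\Big\}.$$
For a compact set $\mathcal S$, let $N(t)$ be the least number of sets of diameter at most $t$ that cover it. Its upper box dimension is $\limsup_{t\to0}\log N(t)/\log(1/t)$. We make the following assumptions.

- **a)** $\int f>0$ and $M=\|f\|_\infty<\infty$.
- **b)** The kernel $K$ is an even Lipschitz probability density with $K(u)+|\nabla K(u)|\le C(1+|u|)^{-d-3}$ almost everywhere. The weight $w$ is measurable and lies between two positive constants.
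- **c)** One of the following holds.
  - **c1)** $d=2$, and $\nu$ is carried by the union of finitely many lines and a rectifiable curve $\mathcal S$, that is, a Lipschitz image of $[0,1]$.
  - **c2)** $\nu$ is carried by a compact set $\mathcal S$ of upper box dimension less than $s_d$.

Since $s_2=1$, case c1) is a critical case not covered by c2). The set $\mathcal S$, the lines and $M$ are unknown.

Let $z(x)=0$ if $x$ is on $\mathcal S$ or on one of the lines, and $z(x)=1$ otherwise. Thus $z\,d\mu=f\,dx$. The unobserved set of *regular* indices is $I=\{i\le n:z(X_i)=1\}$. For $n\ge3$ we estimate it in three steps.

**Step 1.** Discard every observation whose value is repeated. If $d=2$, also discard every observation that belongs to a triple of distinct collinear points of the original sample. Let $J_0$ be the set of remaining indices.

**Step 2.** Partition $\mathbb R^d$ by a grid of cubes of volume $n^{-1/2}$, and count the observations of $J_0$ in each cube. Let $\hat M$ be $1$ plus $n^{-1/2}$ times the $\lceil\sqrt n/\log n\rceil$-th largest count. With $c_d=\int e^{-|y|}dy$, put
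$$k=\lceil\log n\rceil,\qquad r=(e^5c_d\,n\hat M)^{-1/d},\qquad \rho=kr .$$

**Step 3.** A *chain* is a sequence of $k+1$ distinct indices $i_0,\dots,i_k$ such that
$$\sum_{l=1}^k|X_{i_l}-X_{i_{l-1}}|\le\rho .$$
Let $J$ be a subset of $J_0$ of largest cardinality among those containing no chain. If there are several, take the first in lexicographic order.

Let $\mathcal H_n$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1/n,1/\log n]$ if $d\le4$, and in $[n^{-1/d},1/\log n]$ if $d\ge5$. With $K_H(x)=K(H^{-1}x)/\det H$, define
$$\hat f_H(x)=\frac1n\sum_{i\in J}K_H(x-X_i),\qquad f_H^*(x)=\frac1n\sum_{i\in I}K_H(x-X_i).$$
The first is our estimate. The second requires knowledge of $I$ and serves as the benchmark.

The estimate of [15] cannot reach this benchmark. Suppose an atom of mass $a$ is interior to its block. Near the atom, that estimate is the convolution of the whole empirical measure with a probability density concentrating at the origin. Its integral over a fixed small disc of area $\tau$ around the atom is therefore eventually at least $a/2$. By the Cauchy–Schwarz inequality, its integrated square error is then at least $(\inf w)(a/2-M\tau)^2/\tau$. Since $\tau$ is arbitrary, this error tends to infinity.

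## 3. Estimation of integrated square error

Define the integrated square error and the mean integrated square error of the benchmark by
$$d_I(g)=\int(g-f)^2w,\qquad d_M(H)=E\,d_I(f^*_H).$$
The cross-validation criterion, which depends only on the data, is
$$LS(H)=\int\hat f_H^2\,w-\frac2{n(n-1)}\sum_{i,j\in J,\ i\ne j}K_H(X_j-X_i)\,w(X_j).$$
Our first theorem says that replacing $I$ by $J$ has a negligible effect on the error, at all bandwidths simultaneously.

**Theorem 3.1** *Under a)–c), the following hold almost surely.*

- *i) The number of misclassified observations satisfies $|I\triangle J|=O(n^{1-\kappa})$.*
- *ii) There are constants $c,C>0$ such that $c\,d_M(H)\le d_I(f_H^*)\le C\,d_M(H)$ for all large $n$ and all $H\in\mathcal H_n$.*
- *iii) $\displaystyle\sup_{H\in\mathcal H_n}\big|d_I(\hat f_H)/d_I(f_H^*)-1\big|\to0$.*

## 4. Asymptotic optimality theorems

**Theorem 4.1** *Under a)–c), there are random variables $T_n$, not depending on $H$, such that*
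$$\lim_{n\to\infty}\ \sup_{H\in\mathcal H_n}\left|\frac{LS(H)-d_I(\hat f_H)-T_n}{d_M(H)}\right|=0\quad a.s.$$

**Corollary 4.1** *Assume a)–c). Let $\Lambda_n$ be any nonempty compact subset of $\mathcal H_n$, and let $\hat H$ minimize $LS$ over $\Lambda_n$. Then*
$$\lim_{n\to\infty}\frac{d_I(\hat f_{\hat H})}{\inf_{H\in\Lambda_n}d_I(\hat f_H)}=\lim_{n\to\infty}\frac{d_I(\hat f_{\hat H})}{\inf_{H\in\Lambda_n}d_I(f^*_H)}=1\quad a.s.$$

The next theorem shows that $s_d$ is the exact threshold in c2), and that c1) is sharp up to a logarithmic factor.

**Theorem 4.2** *Assume b), and let $\tilde f_n$ be any sequence of estimators with values in $L^2(\mathbb R^d)$. There is a law (1), with $f$ continuous, compactly supported and nonzero, and with $\nu$ carried by a compact set $\mathcal S$ of upper box dimension at most $s_d$, such that*
$$\limsup_{n\to\infty}\frac{d_I(\tilde f_n)}{\inf\{d_I(f_H^*):H=h\,\mathrm{Id}\in\mathcal H_n\}}=\infty\quad a.s.$$
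*If $d=2$ and $\alpha>1/2$ is given, $\mathcal S$ can be taken inside the image of a curve $\gamma:[0,1]\to\mathbb R^2$ satisfying*
$$|\gamma(t)-\gamma(t')|\le C|t-t'|\log^\alpha\frac e{|t-t'|}. \tag{2}$$

## 5. Proofs

We write $\|\cdot\|$ for the unweighted $L^2$ norm and $|H|$ for the operator norm. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $H$. Put
$$v=\det H,\qquad f_H=K_H*f,\qquad R=R(H)=\|f_H-f\|^2+\frac1{nv},$$
$$P_ng=\frac1n\sum_{i\in I}g(X_i),\qquad Pg=\int gf,\qquad D_n=P_n-P .$$
In sections 5.1–5.3 we assume a)–c). Bounds on random quantities there hold almost surely for all large $n$, uniformly over $H\in\mathcal H_n$. The symbols $O$ and $o$ are understood in the same way.

### 5.1. Preliminary lemmas

**Lemma 5.1** *We have $R\ge cn^{-4/(d+4)}$, and $cR\le d_M(H)\le CR$ for large $n$.*

*Proof.* The characteristic function $\phi$ of $K$ is real, and $K$ has a finite nondegenerate covariance matrix. So there is $t_0>0$ such that, for $|t|\le t_0$, we have $1-\phi(t)\ge c|t|^2$ and the Fourier transform of $f$ has modulus at least $c$. Since $|H|\le1$, Plancherel's identity gives
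$$\|f_H-f\|^2\ge c\int_{|t|\le t_0}|Ht|^4dt\ge c|H|^4 .$$
Hence $R\ge c|H|^4+1/(n|H|^d)\ge cn^{-4/(d+4)}$. In particular $1/n=o(R)$. The second assertion follows from $\|f_H\|^2\le M$ and
$$E\|f^*_H-f\|^2=\|f_H-f\|^2+\frac{\|K\|^2\int f}{nv}-\frac{\|f_H\|^2}{n}.\qquad\square$$

For a bounded symmetric function $G$, put $\bar G(x)=\int G(x,y)f(y)dy$ and
$$u_G(x,y)=z(x)z(y)G(x,y)-z(x)\bar G(x)-z(y)\bar G(y)+P\bar G,$$
$$U_n(G)=\frac1{n(n-1)}\sum_{i\ne j}u_G(X_i,X_j).$$
Then $\int u_G(x,y)\,d\mu(y)=0$ for every $x$. We use the two functions
$$G_H(x,y)=K_H(x-y)\frac{w(x)+w(y)}2,\qquad G'_H(x,y)=(K_H*K_H)(x-y).$$
Let $\mathcal S_1=\{x:\operatorname{dist}(x,\mathcal S)\le1\}$.

**Lemma 5.2** *The quantities $D_n(w(f_H-f))$, $D_n(K_H*(f_H-f))$, $U_n(G_H)$ and $U_n(G_H')$ are $o(R)$. Moreover*
$$\sup_{x\in\mathcal S_1}|D_nG_H(x,\cdot)|\le C(\sqrt R+R)\log n. \tag{3}$$

*Proof.* First fix $H$, $x$ and $A>0$. Each bound below fails with probability at most $Cn^{-A}$, with constants depending on $A$.

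Both $g=w(f_H-f)$ and $g=K_H*(f_H-f)$ satisfy $\|g\|_\infty\le C$ and $Pg^2\le CR$. Bernstein's inequality gives
$$|D_ng|\le C\big(\sqrt{R\log n/n}+\log n/n\big). \tag{4}$$
Both $g=K_H(x-\cdot)$ and $g=wK_H(x-\cdot)$ satisfy $\|g\|_\infty\le C/v$ and $Pg^2\le C/v$. For these, the same inequality gives
$$|D_ng|\le C(\sqrt R+R)\log n. \tag{5}$$

Next we use a weak form of the exponential inequality for degenerate $U$-statistics ([5]; [8, Theorem 3.4]). Let $u$ be bounded and symmetric, with $\int u(x,y)d\mu(y)=0$ for all $x$, and let $\beta^2=\sup_x\int u(x,y)^2d\mu(y)$. There is a universal constant $C_0$ such that, for $t\ge1$,
$$\Pr\Big(\Big|\sum_{i\ne j}u(X_i,X_j)\Big|>C_0t^2(n\beta+\|u\|_\infty)\Big)\le C_0e^{-t}.$$
For $G=G_H$ or $G_H'$ we have $0\le G\le C/v$ and $\bar G\le C$. So $\|u_G\|_\infty\le C/v$ and $\beta^2\le C/v$. Taking $t$ of order $\log n$ yields
$$|U_n(G)|\le C\big(\sqrt{R/n}+R/n\big)\log^2n. \tag{6}$$

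It remains to make these bounds uniform. Differentiation, after mollifying $K$ if necessary, shows that $K_H(x)$ is $Cn^{d+1}$-Lipschitz in $(H,x)$ on the convex set $\mathcal H_n\times\mathbb R^d$. Hence $R(H)$ and the left sides of (4)–(6) are Lipschitz in $(H,x)$, for every sample, with constants bounded by a fixed power of $n$. Choose a net of $\mathcal H_n\times\mathcal S_1$ of polynomial cardinality, so fine that passing to the nearest net point changes these quantities by at most $n^{-2}$. For $A$ large enough, a union bound and the Borel–Cantelli lemma give (4)–(6) on the net, and hence everywhere.

The right sides of (4) and (6) are $o(R)$ by lemma 5.1, and (5) implies (3). $\square$

**Lemma 5.3** *Almost surely, for large $n$:*

- *i) $I\subset J_0$, and $X_i\in\mathcal S$ for every $i\in J_0\setminus I$;*
- *ii) $M/2\le\hat M\le C$, so that $cn^{-1/d}\le r\le Cn^{-1/d}$;*
- *iii) $I$ contains no chain.*

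*Proof.* i) Points, and lines in the plane, are Lebesgue null. Conditioning on the other observations shows that step 1 almost surely discards no regular observation.

Consider one of the lines in c1). If the restriction of $\nu$ to it has at least three support points, the sample eventually contains three distinct points of the line. From then on every observation on it is discarded. Otherwise the line carries only atoms, at most two, and each is eventually repeated.

ii) The number of regular observations in a grid cube $Q$ is binomial with parameters $n$ and $p_Q=\int_Qf$, where $np_Q\le M\sqrt n$. Let $m=\lceil e^2M\sqrt n\rceil$. The probability that some cube has at least $m$ regular observations is at most
$$\sum_Q(enp_Q/m)^m\le ne^{2-m},$$
which is summable in $n$. The set $\mathcal S$ meets $O(n^{s/(2d)})$ cubes for some $s<d$, and this is $o(\sqrt n/\log n)$. So one of the $\lceil\sqrt n/\log n\rceil$ fullest cubes misses $\mathcal S$. By i), $\hat M\le C$.

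The averages of $f$ over the grid cubes converge to $f$ in $L^1$, and $\{f>7M/8\}$ has positive measure. Hence at least $c\sqrt n$ cubes satisfy $np_Q\ge3M\sqrt n/4$. Choose $\lceil\sqrt n/\log n\rceil$ of them. By Chernoff's bound, each contains at least $M\sqrt n/2$ regular observations, except with probability $e^{-c\sqrt n}$. Thus $\hat M\ge M/2$ eventually.

iii) By ii), $r\le r_0=(e^4c_dnM)^{-1/d}$. Also
$$\operatorname{vol}\Big\{(y_1,\dots,y_k):\sum_l|y_l|\le kr_0\Big\}\le e^k\Big(\int e^{-|y|/r_0}dy\Big)^k=(ec_dr_0^d)^k .$$
The expected number of sequences of $k+1$ distinct regular indices with path length at most $kr_0$ is therefore at most
$$n^{k+1}M^k(ec_dr_0^d)^k=ne^{-3k}\le n^{-2}.$$
The Borel–Cantelli lemma completes the proof. $\square$

We describe the classification errors by
$$\zeta=\frac1n\sum_{i\in J}\delta_{X_i}-\frac1n\sum_{i\in I}\delta_{X_i},\qquad \bar\zeta=\frac1n\sum_{i\in I\triangle J}\delta_{X_i},$$
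$$\varepsilon=\frac{|I\triangle J|}{n},\qquad \Gamma(H)=\varepsilon\,\|K_H*\bar\zeta\|_\infty .$$
Since $K_H*\bar\zeta$ is nonnegative with integral $\varepsilon$,
$$\|K_H*\bar\zeta\|^2\le\Gamma(H),\qquad\iint K_H(x-y)\,d\bar\zeta(x)\,d\bar\zeta(y)\le\Gamma(H). \tag{7}$$
The following lemma is the main step.

**Lemma 5.4** *The measure $\bar\zeta$ is carried by $\mathcal S_1$. Moreover $\varepsilon\le Cn^{-\kappa}$ and $\Gamma(H)=o(R)$.*

*Proof.* We first show that, for every nonempty set $B\subset\mathbb R^d$,
$$\#\{i\in I\setminus J:X_i\in B\}\le\#\{i\in J\setminus I:\operatorname{dist}(X_i,B)\le\rho\}. \tag{8}$$
Form $J'\subset J_0$ from $J$ by adding the indices counted on the left and removing those counted on the right. Suppose $J'$ contains a chain. As $J$ contains none, this chain uses an added index, so all its points are within distance $\rho$ of $B$. All its indices are then in $I$, which contradicts lemma 5.3 iii). So $J'$ contains no chain. The maximality of $J$ gives $|J'|\le|J|$, which is (8).

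The observations of $J\setminus I$ lie on $\mathcal S$, and $\rho\to0$. Taking $B=\mathbb R^d\setminus\mathcal S_1$ in (8) proves the first assertion. Taking $B=\mathbb R^d$ gives $n\varepsilon\le2|J\setminus I|$.

*Case c1).* We may assume that the curve has length $\ell>0$. Let $\gamma:[0,\ell]\to\mathcal S$ be its arc length parametrization. With $B(x,t)$ denoting a closed ball, put
$$\omega(t)=\sup_x\operatorname{Leb}\{s\in[0,\ell]:\gamma(s)\in B(x,t)\}\le\ell .$$
We have $|\gamma'|=1$ almost everywhere, whereas $\gamma'=0$ at almost every point of a level set of $\gamma$. So the image of Lebesgue measure under $\gamma$ has no atoms. By compactness, $\omega(t)\to0$ as $t\to0$.

Cut $[0,\ell]$ into intervals with lengths in $[\rho/2,\rho]$. Each resulting arc contains at most $k$ observations of $J$, since $k+1$ of them, ordered along the arc, would form a chain. At most $2\omega(t+\rho)/\rho$ arcs meet $B(x,t)$. Hence this ball contains at most $2\omega(t+\rho)/r$ observations of $J\setminus I$. With (8), this gives
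$$\bar\zeta(B(x,t))\le\frac{4\,\omega(t+2\rho)}{nr}\le\frac{C\,\omega(t+2\rho)}{\sqrt n},\qquad\varepsilon\le\frac C{\sqrt n}. \tag{9}$$
Split the integral $(K_H*\bar\zeta)(x)$ at distance $t$ from $x$. We obtain
$$\Gamma(H)\le\frac C{nv}\Big(\omega(t+2\rho)+\sup_{|u|\ge t/|H|}K(u)\Big). \tag{10}$$
Take $t=(\log n)^{-1/2}$. Since $|H|\le1/\log n$, the bracket tends to zero uniformly.

*Case c2).* A set of diameter at most $r$ contains at most $k$ observations of $J$ and at most $k$ of $I$, because neither index set contains a chain. Hence, for some $\delta>0$,
$$\varepsilon\le2kN(r)/n=O(n^{s_d/d-1-\delta})=O(n^{-\kappa-\delta}).$$
If $d\le4$, then $\kappa=1/2$ and $\Gamma(H)\le C\varepsilon^2/v=o(1/(nv))$.

If $d\ge5$, partition $\mathbb R^d$ into cubes of diameter $r$. Each has $\bar\zeta$-mass at most $2k/n$. For $y,y'$ in the same cube, $|H^{-1}(y-y')|\le rn^{1/d}\le C$. So b) gives
$$K_H(x-y)\le Cv^{-1}\big(1+|H^{-1}(x-y')|\big)^{-d-3}.$$
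Averaging over $y'$ and summing over the cubes yields $\|K_H*\bar\zeta\|_\infty\le Ck/(nr^d)\le Ck$. Thus $\Gamma(H)\le Ck\varepsilon=o(n^{-4/(d+4)})$, and lemma 5.1 applies. $\square$

### 5.2. Proof of theorem 3.1

Assertion i) is contained in lemma 5.4.

For ii), put $\xi_i=z(X_i)K_H(\cdot-X_i)-f_H$. Then $\langle\xi_i,\xi_j\rangle=u_{G'_H}(X_i,X_j)$ and $\|\xi_i\|^2=z(X_i)\|K\|^2/v+O(1)$. Expanding the square,
$$\|f_H^*-f\|^2=\|f_H-f\|^2+\frac{|I|}n\,\frac{\|K\|^2}{nv}+2D_n\big(K_H*(f_H-f)\big)+\frac{n-1}nU_n(G'_H)+O\Big(\frac1n\Big).$$
The last three terms are $o(R)$ by lemmas 5.1 and 5.2. Since $|I|/n\to\int f>0$, we get $cR\le d_I(f_H^*)\le CR$. Lemma 5.1 now gives ii).

Finally, $\hat f_H-f^*_H=K_H*\zeta$ has squared norm $o(R)$, by (7) and lemma 5.4. The triangle inequality in $L^2(w\,dx)$ gives iii). $\square$

### 5.3. Proof of theorem 4.1 and corollary 4.1

For a set of indices $A$, put
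$$W(A)=\frac1{n(n-1)}\sum_{i,j\in A,\ i\ne j}G_H(X_i,X_j)-\frac1n\sum_{i\in A}\big(K_H*(wf)\big)(X_i).$$
The definitions give
$$LS(H)-d_I(\hat f_H)+\int f^2w=-2W(J). \tag{11}$$

*The regular observations.* We have $2\bar G_H=wf_H+K_H*(wf)$ and $P\bar G_H=P(wf_H)$. The definition of $U_n$ and lemma 5.2 therefore give
$$W(I)=U_n(G_H)+D_n(wf_H)=D_n(wf)+o(R). \tag{12}$$

*Passage from $I$ to $J$.* Let $e_i=\mathbf 1_J(i)-\mathbf 1_I(i)$. The first term of $W(J)$ minus the first term of $W(I)$ equals
$$\frac2n\sum_ie_i\,\frac1{n-1}\sum_{j\in I,\ j\ne i}G_H(X_i,X_j)+\frac1{n(n-1)}\sum_{i\ne j}e_ie_jG_H(X_i,X_j).$$
The second part is $O(\Gamma(H))=o(R)$ by (7). If $e_i\ne0$, then $X_i\in\mathcal S_1$. The uniform bound (3) and $G_H(X_i,X_i)\le C/v$ then give
$$\frac1{n-1}\sum_{j\in I,\ j\ne i}G_H(X_i,X_j)=\bar G_H(X_i)+O\big((\sqrt R+R)\log n\big).$$
These remainders contribute $O(\varepsilon(\sqrt R+R)\log n)$ in total. This is $o(R)$, because $\varepsilon\le Cn^{-\kappa}$, $\sqrt R\ge cn^{-2/(d+4)}$ and $\kappa>2/(d+4)$. Hence
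$$W(J)-W(I)=\int\big(2\bar G_H-K_H*(wf)\big)d\zeta+o(R)=\int wf_H\,d\zeta+o(R). \tag{13}$$

*The remaining integral.* The last integral need not be $o(R)$, but it is almost independent of $H$. Let $H_0$ minimize $R$ over $\mathcal H_n$. As in the method of Goldenshluger and Lepski [6], we use that convolutions commute:
$$f_H-f_{H_0}=K_H*(f-f_{H_0})-K_{H_0}*(f-f_H).$$
The Cauchy–Schwarz inequality, (7), lemma 5.4 and $R(H_0)\le R(H)$ yield
$$\Big|\int w(f_H-f_{H_0})\,d\zeta\Big|\le C\sqrt{\Gamma(H)R(H_0)}+C\sqrt{\Gamma(H_0)R(H)}=o(R(H)). \tag{14}$$
By (11)–(14) and lemma 5.1, the theorem holds with
$$T_n=-\int f^2w-2D_n(wf)-2\int wf_{H_0}\,d\zeta .$$

For the corollary, theorems 3.1 and 4.1 show that
$$\delta_n=\sup_{H\in\mathcal H_n}\frac{|LS(H)-d_I(\hat f_H)-T_n|}{d_I(\hat f_H)}\to0\quad a.s.$$
For every $H\in\Lambda_n$,
$$(1-\delta_n)\,d_I(\hat f_{\hat H})\le LS(\hat H)-T_n\le LS(H)-T_n\le(1+\delta_n)\,d_I(\hat f_H).$$
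This proves the first limit. The second follows from theorem 3.1 iii). $\square$

### 5.4. Proof of theorem 4.2

We construct a random law in which a bump of $f$, large enough for the benchmark to recover, is imitated by many small atoms. The imitation uses Poisson sampling and matched moments, as in lower bounds for estimating a support size [13, 19].

*Matched moments.* For an integer $L\ge2$ and $1\le l\le L$, put $\lambda_l=l^2/(8L)$ and
$$\sigma_l=\prod_{i\ne l}\frac{\lambda_i}{\lambda_i-\lambda_l}=\frac{2(-1)^{l-1}(L!)^2}{(L-l)!\,(L+l)!}.$$
These are the Lagrange interpolation weights at $0$. Also $|\sigma_l|=2\prod_{i=1}^l\big(1-\frac l{L+i}\big)\le2e^{-l^2/(2L)}$. Therefore
$$\sum_l\sigma_l\lambda_l^{m-1}=\mathbf 1_{\{m=1\}}\quad(1\le m\le L),\qquad|\sigma_l|e^{\lambda_l}\le2. \tag{15}$$
Write $\sigma_l^{(0)}=\max(\sigma_l,0)$ and $\sigma_l^{(1)}=\max(-\sigma_l,0)$.

*The random law.* We may assume $1/2<\alpha\le1$, and we take $\alpha=1$ if $d\ne2$. Fix $0<\eta<\alpha-1/2$. For $j\ge j_0$ put
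$$n_j=2^{2^j},\qquad A_j=(\log n_j)^\eta,\qquad b_j^d=A_jn_j^{-\kappa},\qquad L_j=\lceil2\log n_j\rceil .$$
Let $x_j=(2^{-j},0,\dots,0)$ and $Q_j=x_j+[0,b_j]^d$. Choose $j_0$ so large that $b_j$ decreases and $b_j<\min(2^{-j},n_j^{-\kappa/(2d)})$ for $j\ge j_0$. The cubes $Q_j$ are then disjoint.

Fix a smooth probability density $g$ supported in $[0,1]^d$, and put $g_j(x)=j^{-1}g((x-x_j)/b_j)$. Let $g_0$ be a translate of $g$ supported away from all the $Q_j$.

Independently for each $j\ge j_0$, draw $\theta_j$ uniformly from $\{0,1\}$. Then, with $L=L_j$, draw independent Poisson processes with intensities
$$2n_j\,\sigma_l^{(\theta_j)}e^{\lambda_l}\lambda_l^{-1}g_j(x)\,dx,\qquad1\le l\le L .$$
Let $\nu_j$ put mass $\lambda_l/(2n_j)$ at each point of the $l$-th process, and let $q_j$ be its number of atoms. Define
$$\Xi=g_0\,dx+\sum_{j\ge j_0}(\theta_jg_j\,dx+\nu_j),\qquad Z=\Xi(\mathbb R^d),\qquad\mu=\Xi/Z .$$
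By (15), $EZ\le1+\sum_j(1+2L_j)b_j^d<\infty$. So $1\le Z<\infty$ almost surely. The density $f=(g_0+\sum_j\theta_jg_j)/Z$ is compactly supported, and it is continuous because $\|g_j\|_\infty\to0$. The atoms and the origin form a countable compact set $\mathcal S$.

Given $\Xi$, draw $X_1,X_2,\dots$ independently from $\mu$. Until the last paragraph of the proof, probabilities refer to this joint experiment.

*Size of $\mathcal S$.* By (15), $Eq_j\le Cn_jb_j^dL_j/j$. Markov's inequality and the Borel–Cantelli lemma give, almost surely for large $j$,
$$q_j\le j\,n_jb_j^d\log n_j. \tag{16}$$
In this paragraph and the next two, constants may depend on $\Xi$. Let $t$ be small. The origin and all cubes with $2^{-j}\le t$ are covered by $O(1)$ sets of diameter $t$. There remain $O(\log(1/t))$ cubes, and those with $b_j\le t$ need $O(1)$ sets each. If $b_j>t$, then $\log n_j\le C\log(1/t)$, and the atoms in $Q_j$ need at most
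$$\min\{q_j,C(b_j/t)^d\}\le Cq_j^\kappa(b_j/t)^{d(1-\kappa)}\le C(j\log n_j)^\kappa A_j\,t^{-s_d}$$
sets. Hence $N(t)\le Ct^{-s_d}\log^C(1/t)$, and the upper box dimension is at most $s_d$.

Now let $d=2$. Any $q$ points of a square of side $b$ lie on a closed polygon in the square, passing through a given corner, of length at most $Cb(\sqrt q+1)$. It suffices to cut the square into $\lceil\sqrt q\rceil$ strips and visit them in turn [4]. Since $n_jb_j^4=A_j^2$, (16) puts the atoms of $Q_j$ on a loop through $x_j$ of length at most $CA_j\sqrt{j\log n_j}$.

For $j=j_0,j_0+1,\dots$, let $\gamma$ run through this loop in time $c/j^2$, and then along the segment from $x_j$ to $x_{j+1}$ in time $c/j^2$. Choose $c$ so that the total time is $1$, and put $\gamma(1)=0$. The speed on loop $j$ is at most $Cj^{5/2}(\log n_j)^{1/2+\eta}\le C(\log n_j)^\alpha$. Consider two times at distance $\delta$ in that loop. If $\delta\ge b_j$, the increment of $\gamma$ is at most $2\delta$. If $\delta<b_j$, then $\log n_j\le C\log(1/\delta)$. So (2) holds within each loop, with one constant. The curve $\gamma_0$ that rests at $x_j$ instead of following loop $j$ is Lipschitz, and $\gamma-\gamma_0$ vanishes outside the open time intervals of the loops. Inserting the endpoints of these intervals proves (2) for all $t,t'$, because $\delta\log^\alpha(e/\delta)$ is increasing on $(0,1]$.

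*The sample does not reveal $\theta_j$.* Fix $j$, and write $n=n_j$ and $L=L_j$. Given $\Xi$, let $\Pi$ be a Poisson process of intensity $2n\Xi$, with multiplicities. Condition only on $\theta_j=\theta$. By the marking theorem [12], the points of $\Pi$ in $Q_j$ having multiplicity $m=1,2,\dots$ form independent Poisson processes with intensities $2n\,c_m^{(\theta)}g_j(x)dx$, where
$$c_m^{(\theta)}=\frac1{m!}\sum_l\sigma_l^{(\theta)}\lambda_l^{m-1}+\theta\,\mathbf 1_{\{m=1\}}.$$
By (15), $c_m^{(0)}=c_m^{(1)}$ for $m\le L$. Since $\lambda_l\le L/8$ and $|\sigma_l|\le2$,
$$\sum_{m>L}\big(c_m^{(0)}+c_m^{(1)}\big)\le\frac{4L(L/8)^L}{(L+1)!}\le4(e/8)^L\le4e^{-L}\le\frac4{n^2}.$$
So the two conditional laws of $\Pi|_{Q_j}$ are within $8/n$ in total variation. The rest of $\Pi$ and the other $\theta_i$ are jointly independent of $(\theta_j,\Pi|_{Q_j})$.

Given $\Xi$, the process $\Pi$ consists of a Poisson number, with mean at least $2n$, of independent points with law $\mu$. This number is less than $n$ with probability at most $2/n$. Outside that event, ordering the points at random and keeping the first $n$ produces our sample. Consequently the laws of
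$$Y_j=\big((\theta_i)_{i<j},X_1,\dots,X_{n_j}\big)$$
given $\theta_j=0$ and given $\theta_j=1$ are within $12/n_j$ in total variation.

*Error of the estimator.* Let $\hat\theta_j=1$ if $\|\tilde f_{n_j}\|_{L^2(Q_j)}\ge\|g_j\|/j$, and $\hat\theta_j=0$ otherwise. Fix $m\ge j_0$, and let $p_j$ be the probability that $\hat\theta_i=\theta_i$ for all $m\le i\le j$. Both $\hat\theta_j$ and the event defining $p_{j-1}$ are determined by $Y_j$. Hence $p_j\le p_{j-1}/2+12/n_j$, and so $p_j\to0$. As $m$ is arbitrary, almost surely $\hat\theta_j\ne\theta_j$ for infinitely many $j$.

On $Q_j$ we have $f=\theta_jg_j/Z$. If $j\ge2Z$ and $\hat\theta_j\ne\theta_j$, it follows that
$$\|\tilde f_{n_j}-f\|^2\ge\|g_j\|^2/j^2=\|g\|^2\,b_j^d/j^4. \tag{17}$$

*Error of the benchmark.* At sample size $n_j$, take $H_j=h_j\mathrm{Id}$ with $h_j^d=n_j^{\kappa-1}$. This matrix is in $\mathcal H_{n_j}$ for large $j$. From $\kappa\le1/2$ and $\kappa\le4/(d+4)$ we get
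$$\frac1{n_jh_j^d}=\frac{b_j^d}{A_j},\qquad h_j\le b_jA_j^{-1/d},\qquad h_j^4\le\frac{b_j^d}{A_j}.$$
Given $\Xi$, the integrated variance of $f^*_{H_j}$ is thus at most $Cb_j^d/A_j$. Since $K$ is even, Taylor's formula gives, for $i=0$ and for $j_0\le i\le j$,
$$\|K_{H_j}*g_i-g_i\|\le Ch_j^2\|\nabla^2g_i\|\le Ch_j^2\max(1,b_j^{d/2-2})\le Cb_j^{d/2}\big(A_j^{-1/2}+A_j^{-2/d}\big).$$
The terms $i>j$ contribute at most $2\sum_{i>j}\|g_i\|\le Cb_j^{d/2}n_j^{-\kappa/2}$ to the norm of the bias. As $Z\ge1$,
$$E\|f^*_{H_j}-f\|^2\le Cj^2b_j^d\big(A_j^{-1}+A_j^{-4/d}\big).$$
Since $A_j$ grows exponentially in $j$, the series $\sum_jj^4b_j^{-d}E\|f^*_{H_j}-f\|^2$ converges. So $\|f_{H_j}^*-f\|^2=o(b_j^d/j^4)$ almost surely.

With (17), this shows that the upper limit in the theorem is infinite almost surely in the joint experiment. By Fubini's theorem, almost every realization of $\Xi$ gives a law $\mu$ with all the stated properties. $\square$

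## 6. Examples and application

**Atoms and lines.** The full model of [15], lines included, satisfies a) and c1) whenever $f\ne0$. In that model step 1 eventually removes every singular observation, so $J=I$ for large $n$ by lemma 5.3. The estimate and the criterion then coincide with those of an observer who knows $I$, whatever the weight.

**Curved relations.** In the soil example of [15], the passage of tractors creates a linear relation between resistance and humidity. Corollary 4.1 allows finitely many nonlinear relations of finite length, since finitely many rectifiable arcs can be joined into one curve. The arcs may cross or have cusps. The measure on them may have infinitely many atoms or a Cantor component.

**Rate of convergence.** Take $\Lambda_n=\mathcal H_n$ and compare with $H=n^{-1/(d+4)}\mathrm{Id}$. Under a)–c), we obtain $d_I(\hat f_{\hat H})\to0$ almost surely. If $f$ also has square integrable weak second derivatives, then $d_I(\hat f_{\hat H})=O(n^{-4/(d+4)})$ almost surely. In the plane this is the usual rate $n^{-2/3}$.

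**A simpler rule.** Step 3 is a combinatorial optimization, and we claim no fast algorithm for it. It can often be replaced by the following rule: use a grid of cubes of diameter $r$, and empty each cube containing more than $k$ observations of $J_0$. By lemma 5.3, errors then occur only in cubes meeting $\mathcal S$, with at most $k$ errors per cube.

Under c2), this gives the same bounds in lemma 5.4. Under c1), the bounds $Cn^{-1/2}\omega(t+2\rho)$ and $Cn^{-1/2}$ in (9) acquire a factor $k$, and (10) acquires a factor $k^2$. Suppose that $\omega(t)=O(t^a)$ and $|H|\le n^{-\delta}$ on $\Lambda_n$, for some $a,\delta>0$. The choice $t=n^{-\delta/2}$ then absorbs $k^2$, and the extra factor in $\varepsilon$ does not affect (13). In these cases corollary 4.1 holds for the simpler rule as well.

## 7. Conclusions

Under a) and b), a singular part on an unknown rectifiable curve and finitely many unknown lines has no first order cost for cross-validated kernel estimation in the plane. In $\mathbb R^d$ the same holds for all compact singular sets of upper box dimension below $\max\{d/2,d^2/(d+4)\}$, and no estimator achieves it for all sets at that dimension. Curves satisfying (2) with $0<\alpha\le1/2$ remain an open case. So do regular sets above the threshold, such as smooth surfaces in $\mathbb R^3$.
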